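# Quantile Regression Forests Have Distribution-Free Coverage without Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Predictive Interval (PI) of a Quantile Regression Forest (QRF) is usually justified by a consistency theorem or repaired by conformal calibration. We prove that it has a finite-sample guarantee of its own, for every distribution, feature space, splitting rule and leaf size. At nominal level $1-\alpha$, its miscoverage is at most $2\kappa\alpha$, plus a remainder that vanishes as the number of trees and the effective number of neighbors grow. With $\bar N$ observations per leaf on average, $\kappa=1+1/\bar N$ for honest forests and $\kappa\approx e(1+1/\bar N)$ for Meinshausen's original algorithm. The bound holds conditionally on the training data and extends to the communities of the weight graph. The constants $2$ and $2e$ are optimal, and so is the order of the remainder, up to a logarithm. We also characterize the localizers that satisfy the underlying inequality, and show that forests which weight only their in-bag observations can lose all coverage.

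## 1 Motivations

Let $Z_i=(X_i,V_i)$, $i=1,\dots,n+1$, be i.i.d. with law $P$ on $\mathcal X\times\mathbb R$. The variable $V$ may be a response or a nonconformity score, such as the residual $|Y-\widehat\mu(X)|$ of a model fitted elsewhere. From $\mathcal D_n=\{Z_i\}_{i\le n}$, a QRF builds a weighted empirical distribution $\widehat F(\cdot|x)$ of the scores and returns

$$C_V(x)=\big\{v:\ v\le \mathcal Q\big(1-\alpha;\widehat F(\cdot|x)\big)\big\},\tag{1}$$

where $\mathcal Q(a;F)=\inf\{r:F(r)\ge a\}$.

Amoukou and Brunel (2023, Section 3) ask whether (1) has marginal coverage. They observe that the conformal argument breaks down for unequal weights, and they add three calibration steps: one for marginal coverage, one for training-conditional coverage, and one within clusters of the forest weights. How far the uncalibrated interval can fall below its nominal level is left open. The question matters beyond conformal prediction, because (1) is what standard forest software reports.

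There are reasons to expect that nothing can be guaranteed. The trees are grown on the scores that they later average. Their leaves may hold only a few points, too few to support a 90% quantile. Without smoothness assumptions, $\widehat F(\cdot|x)$ need not resemble the conditional law of $V$. For kernel weights, uncalibrated coverage can indeed be arbitrarily poor (Guan, 2023).

Forests behave differently. We study the training-conditional miscoverage

$$\operatorname{mis}(\alpha)=\mathbb P\big(V_{n+1}\notin C_V(X_{n+1})\ \big|\ \mathcal D_n,\ \text{the trees}\big).$$

We show that a forest whose weights are spread out exceeds its nominal error by at most an explicit factor, even when it is inconsistent.

## 2 Related works and contributions

Existing theory for (1) goes through consistency and needs regularity of the distribution and of the leaves (Meinshausen, 2006; Athey et al., 2019; Elie-Dit-Cosaque and Maume-Deschamps, 2022). Recent intervals based on distributional forests also have asymptotic guarantees (arXiv:2612.19021), and deep forests can be inconsistent (arXiv:2612.06569).

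Distribution-free guarantees have been obtained by changing the interval. One can calibrate on held-out data (Romano et al., 2019), use out-of-bag scores (Kim et al., 2020; Gupta et al., 2022), adjust the quantile level as in Localized Conformal Prediction (LCP; Guan, 2023), or randomize the localizer (Hore and Barber, 2025).

The closest earlier result is that twice an average of p-values is a p-value (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020). Our factor 2 has the same origin, and our count of pairs resembles the proof for the jackknife+ (Barber et al., 2021). Averaging already handles honest forests with large leaves: adding a score $+\infty$ to each leaf makes every tree a conformal predictor. With leaves of five points, however, this puts mass $1/6$ at infinity, and the 90% interval is the whole line. Removing that mass costs an additive error of the same order.

Small leaves require pooling information across trees. This is delicate, because the observations that fill one tree are used to grow the others. We control this dependence by sharpening the bagging stability argument of Soloff et al. (2024) with the level-one inequality of Talagrand (1996).

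Our contributions are:

1. A bound on the training-conditional miscoverage of (1). To our knowledge, it is the first distribution-free guarantee for the unmodified QRF that remains informative with leaves of bounded size.
2. A simultaneous guarantee on all groups that the random walk of the forest rarely leaves.
3. A characterization of the localizers for which the underlying inequality holds.
4. A positive and a negative result for in-bag weights.
5. Examples showing that the leading constants and the exponent of the remainder are optimal.

## 3 Random Forest Localizer

Each tree is driven by a random element $\Theta$, independent of the data, with three components:

- $s\ge0$ indices drawn uniformly from $[n]$, with or without replacement, which form the set $S$;
- a set $I\subseteq[n]$ of fixed size $m$, whose observations fill the leaves;
- a seed, independent of the first two components.

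An **arbitrary** measurable rule maps the $s$ resampled observations and the seed to a partition of $\mathcal X$ into at most $\ell$ leaves. Let $A_n(x;\Theta)$ be the leaf of $x$, and let $N_n(x;\Theta)$ count the $i\in I$ with $X_i$ in that leaf. A forest of $k$ independent trees has weights

$$w_n(x,X_i)=\frac1k\sum_{l=1}^k\frac{\mathbf 1\{i\in I_l,\ X_i\in A_n(x;\Theta_l)\}}{N_n(x;\Theta_l)},\qquad \frac00=0.\tag{2}$$

We allow $k=\infty$, which replaces the average by $\mathbb E_\Theta$, and we write $\bar w_i(x)$ for the resulting weights. The estimate $\widehat F(\cdot|x)$ is any probability distribution that dominates the measure with masses $w_n(x,X_i)$ at the points $V_i$. Empty leaves may therefore be skipped or treated in any other way.

Let $O=I\setminus S$ be the set of filling observations that the splitting rule has not seen, and assume $\mathbb E|O|>0$. Define

$$\bar N=\frac m\ell,\qquad \rho=\mathbb P(1\notin S),\qquad \kappa=\frac{m+\ell}{\mathbb E|O|},\qquad \delta=\mathbb E\sum_{i=1}^n\bar w_i(X_{n+1})^2 .$$

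The two standard constructions are the following.

| Forest | Grown on | Filled with | $\kappa$ |
|---|---|---|---|
| Honest (Athey et al., 2019) | a subsample | a disjoint uniform subsample | $1+1/\bar N$ |
| Meinshausen (2006) | a bootstrap sample, $s=n$ | all $n$ observations | $(1+1/\bar N)(1-1/n)^{-n}$ |

The quantity $1/\delta$ is an effective number of neighbors. For honest forests $\delta\le m/n$, and for all forests $\delta\le2\ell\,\mathbb E[1/(|O|+1)]$ (Appendix B). Thus $\delta\to0$ if the filling fraction vanishes or, in both constructions, if $\bar N\to\infty$. Neither condition is necessary. Averaging dissimilar trees can spread the weights even when each leaf holds one point, as Arnould et al. (2023) show for median forests.

Amoukou and Brunel use *in-bag weights*, which fill each tree with its own bootstrap sample, counted with multiplicity. Then $O$ is empty. We treat these weights in Section 5.

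## 4 Weighted Quantiles without Calibration

### 4.1 Localizers that need no calibration

We start at the population level. Fix the law of $X$ and a Markov kernel $K$ on $\mathcal X$. Given $(X,V)$, draw a neighbor $X'\sim K(X,\cdot)$, and then draw $V'$ from the conditional law of the score at $X'$. The mass that the localizer puts at or above $v$ is $\pi_K(x,v)=\mathbb P(V'\ge v\mid X=x)$.

**Theorem 4.1.** *The following are equivalent.*

*(a) For every conditional law of the score and every measurable $M\subseteq\mathcal X\times\mathbb R$,*
$$\int_M\pi_K\,dP\ge \tfrac12P(M)^2 .$$

*(b) The pair $(X,X')$ is exchangeable, and $\mathbb E f(X)f(X')\ge0$ for every bounded measurable $f$.*

*In that case $P(\pi_K\le\alpha)\le2\alpha$ for all $\alpha$.*

The inequality in (a) is the one satisfied by an exactly uniform p-value. Condition (b) says that $K$ is reversible and positive semidefinite. Drawing a neighbor from the same leaf is an orthogonal projection in $L^2$, so every average of trees satisfies (b). Nadaraya–Watson and nearest-neighbor weights are in general not reversible for the law of $X$.

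### 4.2 Training-conditional coverage of the forest

For $z=(x,v)$, set

$$h_j^\Theta(z)=\frac{\mathbf 1\{j\in O,\ X_j\in A_n(x;\Theta),\ V_j\ge v\}}{N_n(x;\Theta)},\qquad h_j=\mathbb E_\Theta h_j^\Theta,$$

$$H=\frac1k\sum_{l=1}^k\sum_{j=1}^nh_j^{\Theta_l},\qquad \pi=\sum_{j=1}^n\mathbb E_jh_j,$$

where $\mathbb E_j$ integrates over $Z_j$ only. If $v\notin C_V(x)$, then $\widehat F(\cdot|x)$ puts mass at most $\alpha$ on $[v,\infty)$. Hence

$$v\notin C_V(x)\ \Longrightarrow\ H(x,v)\le\alpha.\tag{3}$$

The function $\pi$ still depends on the data, but it satisfies a version of (a) for every data set. For a leaf $L$, write $P(L)=P(X\in L)$ and $M_L=M\cap(L\times\mathbb R)$, and let $N_L$ be its number of filling observations.

**Lemma 4.2.** *For every data set and every measurable $M$,*

$$\int_M\pi\,dP\ \ge\ \frac12\,\mathbb E_\Theta\Big[|O|\sum_L\frac{P(M_L)^2}{N_L+1}\Big]\ \ge\ \frac{P(M)^2}{2\kappa}.$$

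The next lemma is the main step. Using the same observations to grow some trees and fill others costs only a logarithm in variance, however unstable the splitting rule is.

**Lemma 4.3.** *Let $\varepsilon^2=\int(H-\pi)^2\,dP$. Then*

$$\mathbb E\,\varepsilon^2\le\sigma^2:=\frac{3}{\rho^2}\,\delta\log\frac e\delta+\frac1{4k}.$$

Together they give our main result.

**Theorem 4.4.** *For every distribution $P$ and every forest of the form (2),*

$$\mathbb E\sup_{0<\alpha<1}\big(\operatorname{mis}(\alpha)-2\kappa\alpha\big)_+^3\le4\kappa^2\sigma^2 .$$

*In particular,*

$$\mathbb P\big(V_{n+1}\in C_V(X_{n+1})\big)\ge1-2\kappa\alpha-(4\kappa^2\sigma^2)^{1/3}.$$

*For any $\eta\in(0,1)$, with probability at least $1-\eta$ over the data and the trees, $\operatorname{mis}(\alpha)\le2\kappa\alpha+(4\kappa^2\sigma^2/\eta)^{1/3}$ for all $\alpha$ simultaneously.*

**Remark.** Small leaves multiply the error by $1+1/\bar N$, which is at most 2 when $\ell\le m$. They do not create an error floor unless the weights stay concentrated. The proof bounds the probability of the larger event $\{H\le\alpha\}$. Applying it to $Y$ and $-Y$ at level $\alpha/2$ gives the same bound for Meinshausen's equal-tailed interval, with the remainder doubled.

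For honest forests with small subsamples, the marginal remainder is linear in the sampling fraction.

**Theorem 4.5.** *For an honest forest with $k=\infty$ and $r=\lfloor n/(s+m)\rfloor$,*

$$\mathbb P\big(V_{n+1}\notin C_V(X_{n+1})\big)\le\kappa\,\frac{2\alpha r+1}{r+1}\le\kappa\Big(2\alpha+\frac{s+m}n\Big).$$

### 4.3 Coverage on clusters of the weights

Amoukou and Brunel read the weights as a transition matrix and recalibrate within its communities. The uncalibrated forest already has a guarantee on such groups.

Fix the data. Let $\mathbb P^*$ draw $\Theta$ from its law tilted by $|O|/\mathbb E|O|$, which is the original law for honest forests. Draw $X$ independently, and draw $X'$ from the feature law conditioned on the leaf of $X$. For $G\subseteq\mathcal X$ with $P(G)>0$, define

$$\varphi(G)=\mathbb P^*(X'\notin G\mid X\in G),\qquad \kappa(G)=\mathbb E^*\Big[\frac{N_n(X;\Theta)+1}{\mathbb E|O|\;P(A_n(X;\Theta))}\ \Big|\ X\in G\Big].$$

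Thus $\varphi(G)$ is the probability that the walk leaves $G$ in one step. The constant $\kappa(G)$ is a local version of $\kappa$: summing over leaves gives $\sum_GP(G)\kappa(G)\le\kappa$ for any partition into groups.

**Theorem 4.6.** *With $\varepsilon$ as in Lemma 4.3, simultaneously for all $\alpha$ and all measurable $G$ with $P(G)>0$,*

$$\mathbb P\big(V_{n+1}\notin C_V(X_{n+1})\ \big|\ X_{n+1}\in G,\ \mathcal D_n,\ \text{the trees}\big)\le2\kappa(G)\alpha+2\varphi(G)+\Big(\frac{4\kappa(G)^2\varepsilon^2}{P(G)}\Big)^{1/3}.$$

The groups may therefore be chosen after looking at the data and the forest.

## 5 Asymptotic coverage of in-bag weights

In-bag weights are protected only by the limited complexity of the trees. The next result is in the tradition of Lugosi and Nobel (1996).

**Theorem 5.1.** *Let $\mathcal X=\mathbb R^p$, and let the trees be binary with axis-aligned cuts and $\ell\le m$. Use either the weights (2) or the in-bag bootstrap weights, for which $m=n$. For a universal constant $C$, every $P$ and every $k$,*

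$$\mathbb E\sup_\alpha\big(\operatorname{mis}(\alpha)-2\alpha\big)_+^2\le C\sqrt{\frac{\log(2p\bar N)}{\bar N}}.$$

So all three constructions have asymptotic coverage at least $1-2\alpha$ when $\bar N/\log(2p)\to\infty$. Without a restriction of this kind, in-bag weights can fail completely.

**Proposition 5.2.** *Fix $\alpha,\beta\in(0,1)$. Consider the infinite bootstrap forest of CART trees that examine all coordinates and are grown until their leaves are pure. There are distributions with $p=n^3$ for which the largest in-bag weight at $X_{n+1}$ tends to 0 in probability, yet the coverage of (1) with these weights is at most $\beta+o(1)$. The same holds after LCP calibration, if the forest is grown on $\mathcal D_n$ and the test point is then added to its leaves with count one.*

This is consistent with Guan's theorem, whose weights treat the $n+1$ points symmetrically. A forest grown on the $n$ calibration scores does not. The proposition shows that this symmetry cannot be omitted from Lemma 4.1 of Amoukou and Brunel (2023).

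## 6 Worst-case examples

**Proposition 6.1.** *Take $k=\infty$ and skip empty leaves.*

*(i) For every $\alpha$, there are sequences of honest forests with $\delta\to0$ and $\kappa\to1$ whose limiting miscoverage is arbitrarily close to $\min(1,2\alpha)$. For Meinshausen's construction the same holds with $\kappa\to e$ and $\min(1,2e\alpha)$.*

*(ii) Let $0<\lambda<1-1/e$ and let $\alpha$ be small enough. For Meinshausen's construction with $\ell/n\to\lambda$ and $\delta\to0$, the lower limit of the miscoverage can exceed any number below $2e(1+\lambda)\alpha/(1+2e\alpha)$.*

*(iii) There are honest forests with $\rho=1$, $\kappa\le3/2$ and arbitrarily small $\delta$ whose miscoverage is at least $\delta^{1/3}/8$ for every $\alpha$.*

Part (i) identifies the exact worst case for large leaves. By part (ii), the constant $2\kappa$ is also optimal to first order in $\alpha$ for Meinshausen's construction with bounded average leaf size. Part (iii) shows that the exponent $1/3$ cannot be improved. These examples use splitting rules designed for the purpose, and we do not claim that CART attains them.

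## 7 Conclusion

A forest with spread-out weights, in which a fixed share of the filling observations is unseen by each tree, has distribution-free coverage up to an explicit factor. Running it at level $\alpha/(2\kappa)$ gives coverage $1-\alpha-o(1)$ with no calibration step and no consistency assumption.

The remainder in Theorem 4.4 is numerically large unless $\delta$ is very small, so the theorem does not replace calibration when an exact level is required. We leave open whether its logarithm is needed, and what the worst case is for CART itself.

# Supplementary Materials

## A Proof of Theorem 4.1

Assume (b). Then $Z=(X,V)$ and $Z'=(X',V')$ are exchangeable. With $f(x)=P(Z\in M\mid X=x)$,

$$\int_M\pi_K\,dP\ge\mathbb P(Z\in M,\,Z'\in M,\,V'\ge V)\ge\tfrac12\mathbb P(Z\in M,\,Z'\in M)=\tfrac12\mathbb Ef(X)f(X').$$

Applying (b) to $f-\mathbb Ef(X)$ gives $\mathbb Ef(X)f(X')\ge P(M)^2$, which proves (a). For $M=\{\pi_K\le\alpha\}$, (a) gives $P(M)^2/2\le\alpha P(M)$, which is the last claim.

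Assume (a). If the conditional laws of the score are continuous, ties have probability zero. Applying (a) to $V$ and to $-V$, with $M$ the whole space, then forces $\mathbb P(V'>V)=1/2$.

Take disjoint sets $A,B$. Let $V$ be uniform on $[0,1]$, $[1,2]$ or $[2,3]$ according as $X$ lies in $A$, in $B$ or elsewhere. Exchanging the first two intervals changes $\mathbb P(V'>V)$ by

$$\mathbb P(X\in B,X'\in A)-\mathbb P(X\in A,X'\in B),$$

so this difference is zero. Decomposing into $A\setminus B$, $A\cap B$ and $B\setminus A$ extends the equality to all $A,B$. Hence $(X,X')$ is exchangeable.

For $0\le f\le1$, let $V$ be uniform on $[1,2]$ with probability $f(X)$ and uniform on $[0,1]$ otherwise. With $M=\{v>1\}$, (a) reads $\mathbb Ef(X)f(X')\ge(\mathbb Ef(X))^2$. Thus $\operatorname{Cov}(f(X),f(X'))\ge0$. Affine rescaling extends this to all bounded $f$, and (b) follows. ∎

## B Proof of Lemmas 4.2 and 4.3

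Write $N=N_n(x;\Theta)$, and let $N^{(i)}$ be the same count with observation $i$ left out.

### B.1 Proof of Lemma 4.2

If $j\in O$, the leaf $L=A_n(x;\Theta)$ does not depend on $Z_j$, and $h_j^\Theta=\mathbf 1\{X_j\in L,V_j\ge v\}/(1+N^{(j)})$. Therefore

$$\mathbb E_jh_j^\Theta=\frac{P(L\times[v,\infty))}{1+N^{(j)}}\ge\frac{P(L\times[v,\infty))}{1+N_L}.$$

For two independent draws $Z,Z'$ from $P$, symmetry gives

$$\int_{M_L}P(L\times[v,\infty))\,dP(x,v)\ge\mathbb P(Z,Z'\in M_L,\ V'\ge V)\ge\tfrac12P(M_L)^2.\tag{4}$$

Sum over $j\in O$ and over the leaves, and average over $\Theta$. This is the first inequality. The second follows from Cauchy–Schwarz, because $\sum_L(N_L+1)\le m+\ell$. ∎

### B.2 Proof of Lemma 4.3

Fix $z$. Put $D_j=\mathrm{Id}-\mathbb E_j$ and $\Delta=\sum_jh_j-\pi=\sum_jD_jh_j$.

*Step 1: reduction to deletions.* This step is a discrete form of the Skorokhod isometry. The $D_j$ are commuting orthogonal projections in $L^2(P^n)$. For $i\ne j$,

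$$\mathbb E[D_ih_i\cdot D_jh_j]=\mathbb E[D_iD_jh_i\cdot D_iD_jh_j]\le\tfrac12\mathbb E(D_jh_i)^2+\tfrac12\mathbb E(D_ih_j)^2 .$$

Moreover, $\mathbb E(D_ih_j)^2\le\mathbb E(h_j^{(i)}-h_j)^2$ for any $h_j^{(i)}$ that does not depend on $Z_i$. Hence

$$\mathbb E\Delta^2\le\sum_j\mathbb E\Big[h_j^2+\sum_{i\ne j}\big(h_j^{(i)}-h_j\big)^2\Big].\tag{5}$$

Let $\zeta_i=\mathbf 1\{i\notin S\}$, and let $h_j^{\Theta,i}$ be $h_j^\Theta$ with denominator $N^{(i)}$. We choose

$$h_j^{(i)}=\rho^{-1}\,\mathbb E_\Theta\big[\zeta_i\,h_j^{\Theta,i}\big].$$

This does not depend on $Z_i$, which is now used neither to grow nor to fill. We have $h_j^{(i)}-h_j=a_i+b_i$, where

$$a_i=\rho^{-1}\mathbb E_\Theta\big[(\zeta_i-\rho)h_j^\Theta\big],\qquad b_i=\rho^{-1}\mathbb E_\Theta\big[\zeta_i(h_j^{\Theta,i}-h_j^\Theta)\big].$$

In the next two steps the data and $j$ are fixed. We may assume $h_j>0$, since otherwise $a=b=0$.

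*Step 2: the effect on the filling.* The differences $h_j^{\Theta,i}-h_j^\Theta$ are nonnegative. They all vanish unless $h_j^\Theta=1/N$ with $N\ge2$. In that case $N-1$ of them equal $1/(N(N-1))$ and the others vanish. Their sum over $i\ne j$ is therefore at most $h_j^\Theta$, and

$$\|b\|_2\le\|b\|_1\le h_j/\rho .$$

*Step 3: the effect on the partition.* Multinomial counts and the indicators of a uniform subset are negatively associated, and so are nonincreasing functions of the individual coordinates (Joag-Dev and Proschan, 1983). Thus the $\zeta_i$ are negatively associated. In particular, $\mathbb E\prod_ig_i(\zeta_i)\le\prod_i\mathbb Eg_i(\zeta_i)$ for nonnegative functions $g_i$ that are all monotone in the same direction.

Let $c$ be a unit vector whose entries all have the same sign, and set $T=\sum_ic_i(\zeta_i-\rho)$. Hoeffding's lemma gives $\mathbb E_\Theta e^{tT}\le e^{t^2/8}$. Apply Jensen's inequality under the probability density $h_j^\Theta/h_j$, and use $h_j^\Theta\le1$:

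$$\exp\Big(\frac{t\,\mathbb E_\Theta[Th_j^\Theta]}{h_j}\Big)\le\frac{\mathbb E_\Theta[e^{tT}h_j^\Theta]}{h_j}\le\frac{e^{t^2/8}}{h_j}.$$

Optimizing over $t>0$ yields the level-one inequality

$$\rho\,\langle c,a\rangle=\mathbb E_\Theta[Th_j^\Theta]\le h_j\sqrt{\tfrac12\log(1/h_j)}.$$

Take $c$ proportional to the positive entries of $a$, and then to its negative entries. Adding the squares of the two bounds gives

$$\|a\|_2^2\le\rho^{-2}h_j^2\log(1/h_j).$$

*Step 4: conclusion.* Steps 2 and 3 give $\|a+b\|_2^2\le2\rho^{-2}h_j^2\log(e/h_j)$. The function $u^2\log(e/u)$ increases on $[0,1]$, and $h_j\le\bar w_j(x)$. So (5) gives

$$\mathbb E\Delta^2\le3\rho^{-2}\,\mathbb E\sum_j\bar w_j^2\log(e/\bar w_j).$$

Let $d=\sum_j\bar w_j^2$. Jensen's inequality with weights $\bar w_j^2/d$, together with $\sum_j\bar w_j\le1$, bounds the last sum by $d\log(e/d)$. This function of $d$ is concave. Integrating over $z$ therefore gives

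$$\mathbb E\int\Delta^2dP\le3\rho^{-2}\delta\log(e/\delta).$$

Given the data, $H(z)$ is an average of $k$ i.i.d. variables in $[0,1]$ with mean $\sum_jh_j(z)$. Its conditional variance adds at most $1/(4k)$. ∎

### B.3 The bounds on δ

For honest forests $\bar w_j\le\mathbb P(j\in I)=m/n$, so $\delta\le m/n$.

In general, Jensen's inequality gives $\sum_j\bar w_j^2\le\mathbb E_\Theta[\mathbf 1\{N\ge1\}/N]\le\mathbb E_\Theta[2/(N+1)]$. Given $\Theta$ and $(Z_i)_{i\in S}$, the count $N_L$ is at least a $\mathrm{Bin}(|O|,P(L))$ variable. Use

$$\mathbb E\frac1{1+\mathrm{Bin}(a,q)}\le\frac1{(a+1)q},\tag{6}$$

multiply by $P(L)$ and sum over the leaves. This gives $\delta\le2\ell\,\mathbb E[1/(|O|+1)]$.

## C Proof of Theorems 4.4 and 4.6

Fix the data, the trees, $\alpha$ and $G$. Let $M=\{(x,v):x\in G,\ H(x,v)\le\alpha\}$ and $u=P(M)/P(G)$. By (3), it suffices to bound $u$.

Discard the leaves of probability zero and put $g_L=P(G\cap L)/P(L)$. Then

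$$\mathbb E^*\sum_Lg_LP(M_L)\ge P(M)-\mathbb E^*\sum_L(1-g_L)P(G\cap L)=P(G)\big(u-\varphi(G)\big),$$

$$\mathbb E^*\sum_Lg_L^2(N_L+1)\le\mathbb E^*\sum_Lg_L(N_L+1)=\mathbb E|O|\;P(G)\,\kappa(G).$$

Lemma 4.2 and Cauchy–Schwarz over the pairs $(\Theta,L)$ give

$$\int_M\pi\,dP\ge\frac{\mathbb E|O|}2\,\mathbb E^*\sum_L\frac{P(M_L)^2}{N_L+1}\ge\frac{P(G)\,(u-\varphi(G))_+^2}{2\kappa(G)}.$$

On the other hand, $H\le\alpha$ on $M$, so

$$\int_M\pi\,dP\le\alpha uP(G)+\varepsilon\sqrt{uP(G)} .$$

Suppose that $y=u-2\varphi(G)-2\kappa(G)\alpha$ is positive. Since $(u-\varphi(G))^2\ge u(u-2\varphi(G))$, the last two displays imply $y\sqrt u\le2\kappa(G)\varepsilon/\sqrt{P(G)}$. As $y\le u$,

$$y^3\le4\kappa(G)^2\varepsilon^2/P(G).$$

This proves Theorem 4.6.

For $G=\mathcal X$ we have $\varphi(G)=0$ and $\kappa(G)\le\kappa$. Hence $\sup_\alpha(\operatorname{mis}(\alpha)-2\kappa\alpha)_+^3\le4\kappa^2\varepsilon^2$. Lemma 4.3 gives the first claim of Theorem 4.4. The other two follow from the inequalities of Jensen and Markov. ∎

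## D Proof of Theorem 4.5

Let $\bar\pi(z)=\mathbb E\pi(z)=\mathbb EH(z)\in[0,1]$, and let $U$ be uniform on $[0,1]$. Averaging Lemma 4.2 over the data, with $M=\{\bar\pi<c\}$, gives

$$\int(c-\bar\pi)_+\,dP\le\max_{0\le u\le1}\Big(cu-\frac{u^2}{2\kappa}\Big)=\mathbb E(c-U/\kappa)_+ .$$

A nonincreasing convex polynomial $b$ on $[0,1]$ is a constant plus a nonnegative mixture of the functions $(c-\cdot)_+$. If also $b\ge0$, then, as $\kappa\ge1$,

$$\int b(\bar\pi)\,dP\le\mathbb E\,b(U/\kappa)\le\kappa\int_0^1b(q)\,dq.\tag{7}$$

We now use the blocking argument of Hoeffding (1963). Permute the data at random, and build $r$ trees on disjoint blocks of size $s+m$ with independent seeds. For fixed $z$, their values $\sum_jh_j^\Theta(z)$ are i.i.d. in $[0,1]$ with mean $\bar\pi(z)$. Replace each value, independently, by a Bernoulli variable with that value as its conditional mean. The average of these variables has law $\mathrm{Bin}(r,\bar\pi(z))/r$, and its conditional expectation given the data is $H(z)$.

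For $\psi=(c-\cdot)_+$, Jensen's inequality therefore gives

$$\mathbb E\psi(H(z))\le b(\bar\pi(z)),\qquad b(q)=\mathbb E\psi\big(\mathrm{Bin}(r,q)/r\big).$$

The Bernstein polynomial $b$ is nonnegative, nonincreasing and convex, because $\psi$ is. By (7) and the midpoint inequality for convex functions,

$$\mathbb E\psi(H(Z_{n+1}))\le\frac\kappa{r+1}\sum_{i=0}^r\psi(i/r)\le\frac{\kappa r}{r+1}\int_{-1/(2r)}^\infty\psi=\frac{\kappa r}{2(r+1)}\Big(c+\frac1{2r}\Big)^2 .$$

Take $c=2\alpha+1/(2r)$ and use $\mathbf 1\{H\le\alpha\}\le\psi(H)/(c-\alpha)$. This gives the first bound. The second follows from $r+1>n/(s+m)$. ∎

## E Proof of Theorem 5.1 and Proposition 5.2

### E.1 Proof of Theorem 5.1

Let $\mathcal C$ consist of the sets $\bigcup_LL\times[v_L,\infty)$, where $L$ runs over the leaves of an axis-aligned tree with $\ell$ leaves, possibly empty, and $v_L\in[-\infty,\infty]$. The trace of such a set on $m$ points is determined by three things: the shape of the tree, the cut coordinates, and the numbers of points in the $2\ell$ pieces obtained by dividing each leaf at $v_L$. The number of traces is thus at most

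$$T_m=(4p)^\ell\binom{m+2\ell}{2\ell},\qquad\text{and}\qquad\log(2T_m)\le C\ell\log(2p\bar N).$$

The Vapnik–Chervonenkis inequality bounds the expected uniform deviation over $\mathcal C$ of the empirical measure of $m$ i.i.d. points by $2\sqrt{2\log(2T_m)/m}$ (Devroye and Lugosi, 2001, Chapter 3).

Let $P^\Theta$ be the empirical measure that fills a tree, and put $R^\Theta=\sup_{\mathcal C}|P^\Theta-P|$. Then $\mathbb ER^\Theta\le C\sqrt{\log(2p\bar N)/\bar N}$. For in-bag weights, apply the inequality twice: to the sample, and conditionally to the bootstrap sample.

For $x\in L$, let $U^\Theta(x,v)=P(L\times[v,\infty))/P(L)$. Let $\widehat U^\Theta$ be the same ratio under $P^\Theta$, with $0/0=0$. Then

$$P(L)\big(U^\Theta-\widehat U^\Theta\big)=(P-P^\Theta)\big(L\times[v,\infty)\big)+\widehat U^\Theta\,(P^\Theta-P)(L).$$

Take positive parts and suprema over $v$, and sum over $L$. This gives $\int(U^\Theta-\widehat U^\Theta)_+dP\le2R^\Theta$.

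Let $M$ be the set of uncovered pairs and $u=P(M)$. By (4) and Cauchy–Schwarz, $\int_MU^\Theta dP\ge u^2/2$ for each tree. On $M$, the average of $\widehat U^\Theta$ over the trees is at most $\alpha$. Hence $u^2/2\le\alpha u+2\bar R$, where $\bar R$ is the average of the $R^\Theta$. It follows that $(u-2\alpha)_+^2\le4\bar R$ for every $\alpha$. ∎

### E.2 Proof of Proposition 5.2

Let $X$ be uniform on the standard basis of $\mathbb R^p$, and fix an integer $J>24/\beta$. Independently of $X$, let $V=0$ with probability $\beta$, and let $V$ be uniform on $\{2,4,\dots,2^J\}$ otherwise.

With probability tending to one, the $n+1$ feature vectors are distinct. Every split then detaches one in-bag observation from the current node. The test point stays in the main node until the end.

Call a bootstrap sample *typical* if at least $\beta n/3$ zero-score observations have count exactly one, and each positive score value has total count at most $2n/J$. By the law of large numbers, the proportion of typical trees tends to one in probability.

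Consider a typical tree whose main node still contains all its zeros of count one, and whose largest score is $t>0$. The mean $\bar v$ of the node satisfies

$$\bar v\le\frac{(2n/J)(2t)}{\beta n/3}<\frac t2 .$$

If the node has total count $W$, detaching an observation with score $v$ and count $b$ reduces the sum of squares by $bW(v-\bar v)^2/(W-b)$. Detaching a score $t$ is therefore strictly better than detaching a zero of count one. These zeros are never detached, so the final main node contains only zeros and has total count at least $\beta n/3$.

Consequently the largest weight at $X_{n+1}$ tends to 0, and $\widehat F(0|X_{n+1})\to1$, in probability. Every quantile of fixed level in $(0,1)$ is then 0 with probability tending to one. The coverage tends to $\beta$.

LCP replaces $1-\alpha$ by the smallest level $\tilde\alpha$ in a grid for which a fraction $1-\alpha$ of the $n+1$ points satisfy $V_i\le\mathcal Q(\tilde\alpha;\widehat F(\cdot|X_i))$. Here a candidate $v\ge0$ stands in for $V_{n+1}$, and the grid contains the partial sums of the test weights.

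In a typical tree, an in-bag observation either has score 0 or is alone in its leaf. Each observation is out of bag with probability at most $1/e$. So $\widehat F(\cdot|X_i)$ puts mass at most $1/e+o_P(1)$ strictly below $V_i$, uniformly in $i\le n$ and in $v$. With probability tending to one, every level above $0.4$ thus meets the calibration condition. The mesh of the grid tends to zero, so $\tilde\alpha\le1/2$, and every $v>0$ is again rejected. ∎

## F Proof of Proposition 6.1

A *shifted grid* cuts $[0,1]$ at the points $(U+i)/g$, $0\le i<g$, where $U$ is uniform on $[0,1]$ and is drawn for each tree. In (i) and (ii), $g$ is fixed and $n\to\infty$. A test point is uncovered whenever the forest puts mass less than $\alpha$ at or above its score.

**(i)** Let $\kappa_0=1$ for an honest forest with $m\to\infty$, and $\kappa_0=e$ for Meinshausen's construction. Fix $\theta<\min(1,2\kappa_0\alpha)$. Let $X$ be uniform on $[0,1]$ and $V=B(1+X)$, where $B$ is an independent Bernoulli$(\theta)$ variable.

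Each tree starts from a shifted grid. It then moves every point $X_i$, $i\in S$, to the leaf of the next interval on its right, if there is one. Since $\ell=g+1$, we have $\kappa\to\kappa_0$ and $\delta\to0$.

Take a test point with $B=1$ and $x\in[2/g,1-1/g]$. Let $D$ be its distance to the right end of its interval, so that $gD$ is uniform on $[0,1]$. Its leaf has $m/g+o_P(m)$ filling observations. Those in $S$ come from the previous interval and have smaller scores. Those with score at least $1+x$ number $m\theta D/\kappa_0+o_P(m)$.

Averaging over trees, the mass at or above the test score tends in probability to $\theta/(2\kappa_0)<\alpha$. The limiting miscoverage is therefore at least $\theta(1-3/g)$. Let $g\to\infty$ and let $\theta$ approach its upper bound.

**(ii)** Fix $\theta<2e(1+\lambda)\alpha/(1+2e\alpha)$, which is equivalent to $\theta<2e\alpha(1+\lambda-\theta)$. Take $\alpha$ small enough that $(1-1/e)(1-\theta)>\lambda$ for all such $\theta$. Let $X=(T,W,B)$ have independent coordinates, with $T,W$ uniform on $[0,1]$ and $B$ Bernoulli$(\theta)$. Put $V=B(1+T)$, and set

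$$q=\Big\lfloor\frac{\lambda n}{g+1}\Big\rfloor,\qquad a=\frac{2\lambda}{1+\lambda-\theta}.$$

Cut the $W$-axis into $n^3$ equal bins. With probability tending to one, the $n+1$ points lie in distinct bins. Each tree draws a shifted grid for $T$ and labels the bins independently: 0 with probability $1-a$, and otherwise uniformly in $[q]$. Its leaves are defined as follows.

- All in-bag points with $B=1$ are removed to one separate leaf.
- For each grid interval and each label in $[q]$, the remaining points of $\mathcal X$ in that interval with $B=1$ and that label form a *small* leaf. Each small leaf also receives one in-bag point with $B=0$, drawn without replacement. There are enough such points with probability tending to one.
- The rest of each grid interval forms a *large* leaf.

Then $\ell/n\to\lambda$. A given observation shares a small leaf with the test point with probability $o(1)$ over $\Theta$, uniformly over observations, and the large leaves have diverging counts. Hence $\delta\to0$.

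Take a test point with $B=1$ and $T=t\in[1/g,1-1/g]$. Consider an observation $j$ with $B_j=1$ and $T_j\ge t$. It can share the test leaf only if it is out of bag and lies in the same grid interval, which has probability at most $e^{-1}(1-g(T_j-t))_+$. Independently, there are two ways for the labels to match.

- Both points have the same nonzero label, with probability $a^2/q$. The weight of $j$ is then at most $1/2$.
- Both have label 0, with probability $(1-a)^2$. Outside a vanishing proportion of trees, the large leaf has at least $(1-\theta-\lambda-o(1))n/g$ observations.

By the law of large numbers,

$$\sum_j\mathbf 1\{B_j=1,\ T_j\ge t\}\,(1-g(T_j-t))_+=\frac{n\theta}{2g}+o_P(n).$$

So, up to $o_P(1)$, the mass at or above the test score is at most

$$\frac{\theta(1+1/g)}{2e}\Big[\frac{a^2}{2\lambda}+\frac{(1-a)^2}{1-\theta-\lambda}\Big]=\frac{\theta(1+1/g)}{2e(1+\lambda-\theta)}.$$

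This is less than $\alpha$ for large $g$. The lower limit of the miscoverage is then at least $\theta(1-2/g)$.

**(iii)** Fix an integer $b\ge2$. Let $n$ be a large multiple of $b$, and take $s=0$, $I=[n]$ and $\ell=n/b$. Thus $\rho=1$ and $\kappa=1+1/b$. Let $X$ be uniform on $[0,1]$ and $V=\mathbf 1\{X\le1/b\}$.

Divide $[0,1/b]$ into $\ell$ cells of length $1/n$, one for each leaf. Divide the rest of $[0,1]$ into $n^3$ equal bins, which each tree assigns to the leaves independently and uniformly. With probability tending to one, no bin contains two of the $n+1$ points and at least $n/4$ observations have score 0. We work on this event.

If the test point or observation $j$ has score 0, they share a leaf with probability $1/\ell$. Such observations contribute at most $1/\ell$ to $\sum_j\bar w_j^2$. If both have score 1, then $\bar w_j=0$ unless they lie in the same cell. In that case (6) gives $\bar w_j\le4\ell/n=4/b$.

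The test point has score 1 with probability $1/b$, and its cell holds one observation on average. Therefore $\delta\le16/b^3+o(1)\le17/b^3$ for large $n$.

With probability $(1-1/n)^n/b$, the test point has score 1 and its cell holds no observation. All the weight then lies on the score 0, and the test point is uncovered for every $\alpha$. For large $n$, the miscoverage is at least $1/(3b)\ge\delta^{1/3}/8$. Taking $b$ large makes $\delta$ arbitrarily small. ∎
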